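\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rank}{\operatorname{rank}}

\title[A sharp degeneracy threshold for SDP relaxations]{A sharp degeneracy threshold for semidefinite programming relaxations in multi-objective convex polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
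We study the computation of efficient solutions to a multi-objective problem with convex polynomial data through the Lasserre-type relaxations of its hybrid scalarization.
Lee, Sisarat and Jiao proved finite convergence when the Lagrangian has a saddle point with a positive definite Hessian.
First, we attach to the scalar problem a degeneracy index, which is defined without any constraint qualification and vanishes under their hypotheses.
Then, we prove that the relaxations converge finitely, and that an efficient solution can be read off a moment matrix of rank one, whenever the index is at most two.
In particular, this holds for every solvable problem in two variables.
Finally, we show that the bound two is best possible.
We construct a non-negative convex polynomial in three variables that is not a sum of squares of formal power series, and obtain problems of index three for which no relaxation is exact, for any weights and any non-efficient reference point.
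\end{abstract}
\maketitle

\section{Introduction}

Let $f_1,\dots,f_p$ and $g_1,\dots,g_m$ be convex polynomials on $\R^n$, and put $f:=(f_1,\dots,f_p)$.
The subject of this paper is the multi-objective problem
\begin{equation}\label{MP}
\mathrm{Min}_{\R^p_+}\ f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\dots,m.\tag{MP}
\end{equation}
Its feasible set $K$ is supposed to be nonempty and may be unbounded.

\begin{definition}
We call $\bar x\in K$ \emph{efficient} if no $x\in K$ satisfies both $f(x)\le f(\bar x)$, componentwise, and $f(x)\ne f(\bar x)$.
\end{definition}

\subsection{Scalarization by the hybrid method}
Efficient solutions are usually computed from scalar problems, obtained either by weighting the objectives or by bounding them.
The hybrid method does both \cite{Ehrgott}.
For a weight $\lambda\in\operatorname{int}\R^p_+$ and a reference point $z\in K$, it solves
\begin{equation}\label{Pz}
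\bar f_z:=\inf\{\lambda^Tf(x): x\in K_z\},\qquad K_z:=\{x\in K: f(x)\le f(z)\}.\tag{$\mathrm P_z$}
\end{equation}
It is immediate that every optimal solution to \eqref{Pz} is efficient, and that every efficient point $z$ solves its own problem \eqref{Pz}.
Throughout the paper we assume that $\bar f_z>-\infty$.
The infimum is then attained \cite[Theorem~3]{BK}.
Observe that the Slater condition for \eqref{Pz} fails at every efficient $z$.

\subsection{Convex polynomial optimization}
Lasserre's hierarchy \cite{Las01} approximates a polynomial optimization problem by a sequence of semidefinite programs (SDPs).
For SOS-convex data and under the Slater condition, one SDP is enough \cite{Las09}; see \cite{JLZ} for the hybrid method in this case.
For general convex data, finite convergence was proved by Lasserre \cite{Las09} and by de Klerk and Laurent \cite{dKL} on compact sets, and by Jeyakumar, Ph\d{a}m and Li \cite{JPL} without compactness.
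All these results on general convex data ask for Lagrange multipliers and a positive definite Hessian.

Lee, Sisarat and Jiao \cite{LSJ} brought this theory to \eqref{MP}.
They considered two hierarchies for \eqref{Pz}, recalled in Sect.~\ref{sec:rep}.
The first converges finitely if the Lagrangian has a saddle point at which its Hessian is positive definite, and it yields an efficient solution under a further finiteness assumption \cite[Theorems~4.3 and~5.1]{LSJ}.
The second, which has fewer matrix constraints, does both under the Slater condition if $\nabla^2(\lambda^Tf)$ is positive definite at the minimizer \cite[Theorems~4.5 and~5.2]{LSJ}.

Without convexity, Nie \cite{Nie14} obtained finite convergence in the Archimedean case from linear independence of the active gradients, strict complementarity and second-order sufficiency.
See \cite{HNY,BM} for extensions and \cite{NY} for multi-objective problems.
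Recently, Durasinovic and Lasserre \cite{DL} treated SOS-convex constraints and objectives whose Hessian has a quadratic module certificate, with an explicit order.

Some restriction on the data is unavoidable, because a convex form that is not a sum of squares destroys finite convergence \cite{dKL}.
Such forms exist \cite{Ble}, and Saunderson \cite{Sau} gave one in $272$ variables.
There are none among quaternary quartics \cite{ElK} or ternary sextics \cite{MW}.
This leaves open how many degenerate directions the hierarchy can tolerate.

\subsection{Contributions}
We show that the answer is exactly two.
\begin{itemize}
\item First, we define a degeneracy index $\delta(z)$ for \eqref{Pz}. It needs no constraint qualification, and it is at most $\dim K_z$ and at most the corank of $\nabla^2(\lambda^Tf)$ at a minimizer. The hypotheses of \cite{LSJ} force $\delta(z)=0$.
\item Second, we prove that the first hierarchy converges finitely if $\delta(z)\le2$ (Theorem~\ref{thm:Q}). The objective may vanish to any order along the degenerate directions, and neither a saddle point nor compactness is required. For the second hierarchy we weaken positive definiteness at the saddle point to corank at most two (Theorem~\ref{thm:P}).
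\item Third, we extract an efficient solution in each case, without the finiteness assumption of \cite{LSJ} and even if \eqref{Pz} has infinitely many solutions (Theorems~\ref{thm:extQ} and~\ref{thm:extP}).
\item Last, for every $n\ge3$ we give strictly convex problems with $\delta(z)=3$ that satisfy the Slater condition and for which neither hierarchy is exact at any order (Theorem~\ref{thm:sharp}).
\end{itemize}
As in \cite{dKL,JPL,LSJ}, global certificates come from Scheiderer's local-global principle.
The main new ingredients are Theorem~\ref{thm:rep} and the construction in Sect.~\ref{sec:sharp}.

Section~\ref{sec:pre} collects the tools, and Sect.~\ref{sec:ex} introduces the index.
Representations and finite convergence are proved in Sect.~\ref{sec:rep}, and efficient solutions are extracted in Sect.~\ref{sec:eff}.
Section~\ref{sec:sharp} establishes sharpness, and Sect.~\ref{sec:con} concludes.

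\section{Preliminaries}\label{sec:pre}

We write $\Sigma[x]$ for the cone of sums of squares in $\R[x]$, and $\cI(A)$ for the ideal of polynomials vanishing on a set $A$.
For $u=(u_1,\dots,u_s)$ in $\R[x]^s$, the quadratic module $\cQ(u)$ consists of all $\sigma_0+\sum_i\sigma_iu_i$ with $\sigma_i\in\Sigma[x]$.
Its truncation $\cQ_k(u)$ is obtained by requiring each summand to have degree at most $2k$.
For a quadratic module $\cQ$ we put
\[
\cJ(\cQ):=\{r\in\R[x]: -r^{2e}\in\cQ\text{ for some integer }e\ge1\}.
\]
Since every polynomial is a difference of two squares, $\cQ\cap-\cQ$ is an ideal.
The set $\cJ(\cQ)$ is its radical, hence an ideal too.

A vector $y=(y_\alpha)_{|\alpha|\le2k}$ defines the linear functional $L_y$ with $L_y(x^\alpha)=y_\alpha$.
The localizing matrix $M_t(uy)$ has entries $L_y(ux^{\alpha+\beta})$, $|\alpha|,|\beta|\le t$, and for $u=1$ it is the moment matrix $M_t(y)$.
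We put $v_{2k}(x):=(x^\alpha)_{|\alpha|\le2k}$.
A polynomial is \emph{SOS-convex} if its Hessian equals $FF^T$ for a polynomial matrix $F$.

The next lemma gathers three known theorems, in the case of one generator.

\begin{lemma}\label{lem:pos}
Let $u,q\in\R[x]$ and $Z:=\{x\in\R^n:u(x)\ge0\}$.
\begin{enumerate}
\item[(i)] {\rm(Stengle \cite{Ste})} If $q=0$ on $Z$, then $-q^{2e}\in\cQ(u)$ for some $e\ge1$.
\item[(ii)] {\rm(Schm\"udgen \cite{Schm})} If $Z$ is compact and $q>0$ on $Z$, then $q\in\cQ(u)$.
\item[(iii)] {\rm(Scheiderer \cite[Corollary~3.17]{Sch03})} Let $Z$ be compact, and let $q\ge0$ on $Z$ with finitely many zeros in $Z$. If $q$ is a sum of squares in $\R[[x-a]]$ for each of these zeros $a$, then $q\in\cQ(u)$.
\end{enumerate}
\end{lemma}

Bochnak and Risler \cite{BR} proved that every non-negative real analytic germ in at most two variables is a sum of squares of analytic germs.
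Together with the classical splitting lemma, this gives the following fact.

\begin{lemma}\label{lem:split}
Let $H$ be a non-negative polynomial on $\R^n$ with $H(0)=0$ and $\rank\nabla^2H(0)\ge n-2$. Then $H$ is a sum of squares in $\R[[x]]$.
\end{lemma}
\begin{proof}
Take linear coordinates $(u,v)$, with at most two variables $v$, such that $\nabla^2_{uu}H(0)\succ0$.
The implicit function theorem gives an analytic germ $\xi(v)$ with $\xi(0)=0$ and $\nabla_uH(\xi(v),v)=0$.
By Taylor's formula,
\[
H(u,v)=H(\xi(v),v)+(u-\xi(v))^TB(u,v)(u-\xi(v)),
\]
where $B$ is analytic and $B(0)\succ0$.
The first term is a sum of squares by \cite{BR}.
So is the second, because $B$ has an analytic Cholesky factor near $0$.
\end{proof}

\begin{lemma}\label{lem:cvx}
Let $q$ be a convex polynomial on $\R^n$.
\begin{enumerate}
\item[(i)] If $q$ is bounded on a half-line, or constant on a nondegenerate segment, with direction $d$, then $q(x+td)=q(x)$ for all $x$ and $t$.
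\item[(ii)] If $q\ge0$ and $q(0)=0$, then $W:=\{q=0\}$ is a linear subspace, $q$ is invariant under translations by $W$, and its sublevel sets are compact in $\R^n/W$.
\item[(iii)] If $\nabla^2q\succ0$ at some point, then $q$ is strictly convex and coercive.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the polynomial $q$ is constant on a whole line, and \cite[Corollary~8.6.1]{Roc} applies.
In (ii), the set $W$ is convex and contains the line through any two of its points, so it is a subspace; invariance follows from (i).
An unbounded sublevel set in $\R^n/W$ would contain a half-line on which $q$ is bounded, and its direction would lie in $W$ by (i).
Part (iii) is \cite[Lemma~3.1]{JPL}.
\end{proof}

\section{Existence of relative saddle points}\label{sec:ex}

We shall also need auxiliary problems, so we work with a general program
\begin{equation}\label{C}
\bar\varphi:=\min\{\varphi(x):x\in C\},\qquad C:=\{x\in\R^n:c_i(x)\le0,\ i=1,\dots,s\},\tag{C}
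\end{equation}
where $\varphi$ and the $c_i$ are convex polynomials and the minimum is attained.
Whenever \eqref{Pz} is discussed, it is understood that
\[
\varphi=\lambda^Tf,\qquad c=\big(g_1,\dots,g_m,\ f_1-f_1(z),\dots,f_p-f_p(z)\big).
\]

\begin{definition}
A \emph{relative saddle point} of \eqref{C} consists of an affine subspace $A\supseteq C$, an optimal solution $\bar x$ and a vector $\mu\in\R^s_+$ such that
\[
h:=\varphi-\bar\varphi+\sum_{i=1}^s\mu_ic_i\ \ge\ 0\quad\text{on }A.
\]
When $A=\R^n$ we speak of a \emph{saddle point}; this is the usual notion.
\end{definition}

Evaluation at $\bar x$ shows that $h(\bar x)=0$ and $\mu_ic_i(\bar x)=0$ for all $i$.
Consider the linear subspaces
\begin{align*}
D&:=\{d\in A-\bar x: d^T\nabla^2h(\bar x)d=0,\ \ \mu_i\nabla c_i(\bar x)^Td=0\text{ for all }i\},\\
V&:=\{d\in A-\bar x:\varphi\text{ and all }\mu_ic_i\text{ are invariant under translation by }\R d\}.
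\end{align*}
Clearly $V\subseteq D$.

\begin{definition}
The \emph{index} of a relative saddle point is $\dim D-\dim V$.
The \emph{degeneracy index} $\delta$ of \eqref{C} is the least index of a relative saddle point.
For \eqref{Pz} it is denoted by $\delta(z)$.
\end{definition}

The index is always defined, and it can be bounded without knowing any multiplier.

\begin{proposition}\label{prop:ex}
Every optimal solution $\bar x$ to \eqref{C} belongs to a relative saddle point. Moreover,
\[
\delta\le\dim C\qquad\text{and}\qquad\delta\le\dim\big(\ker\nabla^2\varphi(\bar x)\cap\nabla\varphi(\bar x)^\perp\big).
\]
\end{proposition}
\begin{proof}
Let $A$ be the affine hull of $C$.
If $c_i$ does not vanish identically on $A$, then it is negative somewhere on $C$, since $C$ has interior points in $A$.
Averaging such points gives a Slater point for these constraints, and the other constraints are void on $A$.
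Hence $\mu$ exists by \cite[Theorem~28.2]{Roc}, and $\delta\le\dim A=\dim C$.
For $d\in D$ we have $0\le d^T\nabla^2\varphi(\bar x)d\le d^T\nabla^2h(\bar x)d=0$.
Also $\nabla\varphi(\bar x)^Td=\nabla h(\bar x)^Td=0$, because $\bar x$ minimizes $h$ on $A$.
\end{proof}

\begin{remark}\label{rem:index}
Thus $\delta\le2$ whenever $n\le2$.
For $n=3$ the same is true unless both $\nabla\varphi(\bar x)$ and $\nabla^2\varphi(\bar x)$ vanish.
The Hessian hypotheses of \cite{dKL,JPL,LSJ}, and the conditions of \cite{Nie14} for convex data, all provide a saddle point with $D=\{0\}$.
\end{remark}

\section{Representation and finite convergence}\label{sec:rep}

\subsection{Representations of non-negativity with degenerate Hessians}
The following lemma replaces the constraint qualification.
For preorderings it is the real Nullstellensatz.
The role of $\cJ(\cQ)$ in moment relaxations is studied by Baldi and Mourrain \cite{BM}, and the proof below is an algebraic version of facial reduction \cite{BW}.

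\begin{lemma}\label{lem:null}
Let $c_1,\dots,c_s$ be convex polynomials with $C\neq\emptyset$, and let $\cQ:=\cQ(-c)$. Then $\cJ(\cQ)=\cI(C)$.
\end{lemma}
\begin{proof}
Write $\cJ:=\cJ(\cQ)$. Clearly $\cJ\subseteq\cI(C)$. We first note that
\begin{equation}\label{eq:convexideal}
-\ell^{2e}\in\cQ+\cJ\quad\Longrightarrow\quad\ell\in\cJ.
\end{equation}
Indeed, let $r=\ell^{2e}+q$ with $q\in\cQ$ and $-r^{2e'}\in\cQ$.
Every power of $q$ lies in $\cQ$, so the binomial formula gives $r^{2e'}-\ell^{4ee'}\in\cQ$.
Adding $-r^{2e'}$ yields $-\ell^{4ee'}\in\cQ$.

Let $A\supseteq C$ be the common zero set of the affine polynomials in $\cJ$.
They generate $\cI(A)$, so $\cI(A)\subseteq\cJ$.
It is therefore enough to show that $C$ has interior points in $A$.
Suppose not, and let $I$ be the set of those $i$ for which $c_i$ does not vanish identically on $A$.
Then no point of $A$ satisfies $c_i<0$ for all $i\in I$.
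By \cite[Theorem~21.1]{Roc}, there are $\theta_i\ge0$, not all zero, such that $G:=\sum_{i\in I}\theta_ic_i\ge0$ on $A$.
Note that $-G\in\cQ$ and $G=0$ on $C$.

If $G$ does not vanish identically on $A$, then its zero set in $A$ is a proper affine subspace, by Lemma~\ref{lem:cvx}(ii).
Take an affine $\ell$ that vanishes on this subspace but not on $A$.
Lemma~\ref{lem:pos}(i), applied on $A$ with $u=-G$, gives $-\ell^{2e}\in\cQ+\cI(A)$.

If $G=0$ on $A$, pick $i$ with $\theta_i>0$.
Then $c_i$ is both convex and concave on $A$, so it agrees there with an affine $\ell$ that does not vanish identically on $A$.
Both $\ell$ and $-\ell$ lie in the quadratic module $\cQ+\cI(A)$, and hence so does $-\ell^2$.

In either case \eqref{eq:convexideal} gives $\ell\in\cJ$, which contradicts the definition of $A$.
\end{proof}

Our hypothesis for the first hierarchy is the following.
Its second alternative comes at no extra cost and puts no restriction on the Hessians.

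\begin{assumption}\label{as:1}
At least one of these conditions holds:
\begin{enumerate}
\item[(a)] $\delta\le2$;
\item[(b)] each of $\varphi,c_1,\dots,c_s$ is a finite sum of convex polynomials, each of which is SOS-convex or depends on at most two linear forms.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:rep}
Consider \eqref{C}, let $\cQ:=\cQ(-c)$, and suppose that $\gamma-\varphi\in\cQ$ for some $\gamma\in\R$.
If Assumption~\ref{as:1} holds, then
\[
\varphi-\bar\varphi\in\cQ+\cJ(\cQ).
\]
If there is a saddle point of index at most two, then $\varphi-\bar\varphi\in\cQ$.
\end{theorem}

For \eqref{Pz} one can always take $\gamma=\lambda^Tf(z)$.

\begin{proof}
Fix a relative saddle point $(A,\bar x,\mu)$, of index at most two in case (a).
We show that $\varphi-\bar\varphi\in\cQ+\cI(A)$.
Both assertions follow, the first by Lemma~\ref{lem:null}.

\emph{Step 1: reduction.}
Subtracting a constant from $\varphi$ and $\gamma$, we may assume $\bar\varphi=0$, so that $\gamma\ge0$.
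Discard the $c_i$ with $\mu_i=0$ and replace the others by $\mu_ic_i$.
Take affine coordinates $(w,v,t)$ with origin $\bar x$ such that $A=\{t=0\}$ and $\bar x+V=\{w=0,\,t=0\}$.
The restrictions of $\varphi$ and the $c_i$ to $A$ are polynomials in $w$ alone; we keep the same names for them.
Let $\cQ'\subseteq\R[w]$ be the quadratic module generated by $\gamma-\varphi$ and the $-c_i$.
Since $\cQ'\subseteq\cQ+\cI(A)$, it suffices to prove $\varphi\in\cQ'$.
This is trivial if there are no variables $w$.
Otherwise we have
\begin{equation}\label{eq:red}
h=\varphi+\sum_ic_i\ge0,\qquad\varphi(0)=c_i(0)=0,
\end{equation}
and no nonzero direction leaves $\varphi$ and all the $c_i$ invariant.

\emph{Step 2: an augmented Lagrangian.}
Note that $\gamma-h\in\cQ'$.
Let $W:=\{h=0\}$.
By Lemma~\ref{lem:cvx}(ii), $h$ is a polynomial on the quotient by $W$, and $\{\gamma-h\ge0\}$ is compact there.
Lemma~\ref{lem:pos}(ii) gives $h+1\in\cQ(\gamma-h)\subseteq\cQ'$.
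With $M:=\gamma+1$, it follows that
\[
M+c_i=(h+1)+(\gamma-\varphi)+\sum_{j\ne i}(-c_j)\in\cQ'.
\]
The identity $M(-c_i)(M+c_i)=(M+c_i)^2(-c_i)+c_i^2(M+c_i)$ then shows that $(-c_i)(M+c_i)\in\cQ'$.
Put
\[
H:=h+\frac1M\sum_ic_i^2\ \ge\ 0.
\]
We obtain
\begin{equation}\label{eq:aug}
\varphi-H=\frac1M\sum_i(-c_i)(M+c_i)\in\cQ',\qquad M-H=(M-\varphi)+(\varphi-H)\in\cQ'.
\end{equation}

\emph{Step 3: the set $\{H\le M\}$ is compact, and $0$ is the only zero of $H$.}
If $H(w)\le M$, then $h(w)\le M$ and $|c_i(w)|\le M$.
So $w$ lies in the closed convex set $\{\varphi\le(s+1)M,\ c_i\le M\text{ for all }i\}$.
By \eqref{eq:red}, $\varphi$ and the $c_i$ are also bounded below on this set.
Lemma~\ref{lem:cvx}(i) and Step~1 show that it contains no half-line, so it is compact.

If $H(w)=0$, then $\varphi$ and all the $c_i$ vanish at $w$.
By convexity they are non-positive on the segment $[0,w]$, and by \eqref{eq:red} they vanish on it.
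Lemma~\ref{lem:cvx}(i) and Step~1 give $w=0$.

\emph{Step 4: $H$ is a sum of squares in $\R[[w]]$.}
In case (a), the kernel of
\[
\nabla^2H(0)=\nabla^2h(0)+\frac2M\sum_i\nabla c_i(0)\nabla c_i(0)^T
\]
is isomorphic to $D/V$, so Lemma~\ref{lem:split} applies.
In case (b), $h$ is a sum of polynomials $q_l$ of the two stated kinds, since both kinds are stable under restriction to an affine subspace.
As $h(0)=0$ and $\nabla h(0)=0$, we have
\[
h=\sum_l\big(q_l-q_l(0)-\nabla q_l(0)^Tw\big).
\]
Each summand is non-negative.
It is a sum of squares if $q_l$ is SOS-convex \cite[Lemma~8]{HN}, and a sum of squares in $\R[[w]]$ by Lemma~\ref{lem:split} otherwise.

By Steps 3 and 4, Lemma~\ref{lem:pos}(iii) gives $H\in\cQ(M-H)$.
Now \eqref{eq:aug} yields $H\in\cQ'$, and then $\varphi\in\cQ'$.
\end{proof}

The second representation uses constant multipliers for all the constraints of \eqref{Pz}.

\begin{assumption}\label{as:2}
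The Hessian of $\varphi=\lambda^Tf$ is positive definite at some point of $\R^n$, and \eqref{Pz} has a saddle point with $\rank\nabla^2h(\bar x)\ge n-2$.
\end{assumption}

This is weaker than \cite[Assumption~4.2]{LSJ}, which asks for the Slater condition and $\nabla^2\varphi(\bar x)\succ0$.

\begin{theorem}\label{thm:repP}
Under Assumption~\ref{as:2} we have $h\in\cQ(\varphi(z)-\varphi)$. That is, there are $\sigma_0,\sigma\in\Sigma[x]$ with
\begin{equation}\label{eq:M}
\varphi-\bar f_z=\sigma_0+\sigma\,(\varphi(z)-\varphi)-\sum_i\mu_ic_i .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cvx}(iii), the set $\{\varphi\le\varphi(z)\}$ is compact and $h$ is strictly convex.
So $\bar x$ is the only zero of $h$.
Apply Lemmas~\ref{lem:split} and~\ref{lem:pos}(iii).
\end{proof}

\subsection{Finite convergence for the first hierarchy}
For \eqref{Pz}, let $r_i:=\lceil\deg c_i/2\rceil$ and $k_0:=\max\{1,r_1,\dots,r_s\}$.
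For $k\ge k_0$, the first relaxation of \cite{LSJ} is
\begin{equation}\label{Qk}
\rho_z^k:=\inf\big\{L_y(\varphi):\ y_0=1,\ M_k(y)\succeq0,\ M_{k-r_i}(-c_iy)\succeq0\text{ for all }i\big\}.\tag{$\mathrm Q^k_z$}
\end{equation}
Its matrix constraints say that $L_y\ge0$ on $\cQ_k(-c)$.
The dual value is
\[
\bar\rho_z^k:=\sup\{\gamma\in\R:\varphi-\gamma\in\cQ_k(-c)\},
\]
and $\bar\rho^k_z\le\rho_z^k\le\bar f_z$.

\begin{theorem}\label{thm:Q}
If \eqref{Pz} satisfies Assumption~\ref{as:1}, then for all large $k$
\[
\bar\rho_z^k=\rho_z^k=\bar f_z,
\]
and \eqref{Qk} has an optimal solution.
If there is a saddle point of index at most two, then the dual value is attained too.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rep}, $\varphi-\bar f_z=q+r$ with $q\in\cQ(-c)$ and $-r^{2e}\in\cQ(-c)$.
We now use a device of Nie \cite{Nie13b}.
The univariate polynomial $1+t+t^{2e}$ is non-negative, hence a sum of squares.
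For $\varepsilon>0$,
\[
\varphi-\bar f_z+\varepsilon=q+\varepsilon\Big(1+\frac r\varepsilon+\Big(\frac r\varepsilon\Big)^{2e}\Big)+\varepsilon^{1-2e}\big(-r^{2e}\big).
\]
The right-hand side lies in $\cQ_k(-c)$ for some $k$ independent of $\varepsilon$.
Thus $\bar\rho_z^k\ge\bar f_z$ for all large $k$, and $v_{2k}(\bar x)$ solves \eqref{Qk}.
In the last case of the theorem we may take $r=0$.
\end{proof}

\begin{example}
The dual value need not be attained.
Take $K=\R$, $f=(x^2,(x-1)^2)$ and $z=0$.
Then $K_z=\{0\}$ and $\delta(z)=0$.
A representation $\varphi-\bar f_z=\sigma_0-\sigma_1x^2-\sigma_2(x^2-2x)$ would force $\sigma_0(0)=0$, and then $-2\lambda_2=2\sigma_2(0)\ge0$ by differentiation.
So there is no such representation and no saddle point, but Theorem~\ref{thm:Q} applies.
\end{example}

\subsection{Finite convergence for the second hierarchy}
With $d_f:=\max_j\lceil\deg f_j/2\rceil$, the second relaxation of \cite{LSJ} is
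\begin{equation}\label{Pk}
\begin{aligned}
f_z^k:=\inf\big\{L_y(\varphi):\ &y_0=1,\ M_k(y)\succeq0,\ L_y(c_i)\le0\text{ for all }i,\\
&M_{k-d_f}\big((\varphi(z)-\varphi)y\big)\succeq0\big\}.
\end{aligned}\tag{$\mathrm P^k_z$}
\end{equation}
The dual value $\bar f_z^k$ is the supremum of those $\gamma$ for which $\varphi-\gamma$ has the form of the right-hand side of \eqref{eq:M}, with $\mu\ge0$, $\deg\sigma_0\le2k$ and $\deg\sigma\le2(k-d_f)$.
Every feasible point of \eqref{Qk} is feasible for \eqref{Pk}, so
\begin{equation}\label{eq:chain}
\bar f_z^k\le f_z^k\le\rho_z^k\le\bar f_z.
\end{equation}

\begin{theorem}\label{thm:P}
Under Assumption~\ref{as:2}, $\bar f_z^k=f_z^k=\bar f_z$ for all large $k$, and both values are attained.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:repP}, $\gamma=\bar f_z$ is dual feasible for large $k$.
By \eqref{eq:chain} it is dual optimal, and $v_{2k}(\bar x)$ is primal optimal.
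\end{proof}

\section{Finding efficient solutions}\label{sec:eff}

Following Nie \cite{Nie13a}, we say that $y$ has a \emph{flat truncation} if $\rank M_t(y)=\rank M_{t-k_0}(y)$ for some $t$ with $k_0\le t\le k$.
This is a valid stopping test without any assumption, by a standard argument.

\begin{lemma}\label{lem:flat}
If an optimal solution $y$ to \eqref{Qk} or \eqref{Pk} has a flat truncation, then $L_y(\varphi)=\bar f_z$ and $(y_\alpha)_{|\alpha|=1}$ is efficient.
\end{lemma}
\begin{proof}
By the flat extension theorem \cite{CF}, the $y_\alpha$ with $|\alpha|\le2t$ are the moments of a finitely supported probability measure.
Its mean $\hat x=(y_\alpha)_{|\alpha|=1}$ satisfies $c_i(\hat x)\le L_y(c_i)\le0$ and $\varphi(\hat x)\le L_y(\varphi)\le\bar f_z$, by Jensen's inequality.
Hence $\hat x$ solves \eqref{Pz}.
\end{proof}

We now show that the test is eventually met.
Given sets $Y_k$ of vectors $(y_\alpha)_{|\alpha|\le2k}$ with $y_0=1$, we say that a property holds \emph{eventually} if it holds for all $y\in Y_k$ once $k$ is large.
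The next lemma is in the spirit of \cite{Nie13a,BM}.

\begin{lemma}\label{lem:mom}
Let $\cQ:=\cQ(u)$ for a tuple $u$, and suppose that for each $t$ we eventually have $L_y\ge0$ on $\cQ_t(u)$.
Let $q\in\cQ+\cJ(\cQ)$ eventually satisfy $L_y(q)\le0$, and put $\cQ^+:=\cQ(u,-q)$.
Then each $b\in\cQ^++\cJ(\cQ^+)$ eventually satisfies $L_y(b)\ge0$.
\end{lemma}
\begin{proof}
Let $\cQ^*$ be a quadratic module such that $L_y$ is eventually non-negative at each of its elements, and let $r\in\cJ(\cQ^*)$.
Then $-r^{2^j}\in\cQ^*$ for some $j\ge1$.
Repeated use of the Cauchy--Schwarz inequality gives $|L_y(r)|^{2^j}\le L_y(r^{2^j})\le0$ eventually.
So $L_y(r)=0$ eventually.

This applies to $\cQ^*=\cQ$.
Write $q=\sum_lw_la_l^2+r$, where each $w_l$ is $1$ or an entry of $u$, and $r\in\cJ(\cQ)$.
Eventually $L_y(r)=0$ and $L_y(w_la_l^2)\ge0$, so $L_y(w_la_l^2)=0$ for all $l$.
Fix $b\in\R[x]$.
The Cauchy--Schwarz inequality for the form $(a,a')\mapsto L_y(w_laa')$ gives $L_y(w_la_l^2b)=0$ eventually.
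Also $L_y(rb)=0$ eventually, as $rb\in\cJ(\cQ)$.
Hence $L_y(qb)=0$ eventually.
It follows that the first paragraph applies to $\cQ^*=\cQ^+$, which finishes the proof.
\end{proof}

When \eqref{Pz} has several solutions, a second SDP selects one of them.
Let $x^*$ be the optimal solution to \eqref{Pz} of least norm, and fix any $R\ge\|x^*\|$.
Consider
\begin{equation}\label{QR}
\inf\big\{L_y(\|x\|^2):\ y\text{ solves \eqref{Qk}},\ M_{k-1}\big((R^2-\|x\|^2)y\big)\succeq0\big\}.\tag{$\mathrm Q^k_{z,R}$}
\end{equation}

\begin{theorem}\label{thm:extQ}
Let \eqref{Pz} satisfy Assumption~\ref{as:1}, and let $t\ge k_0$.
For all large $k$, problem \eqref{QR} has an optimal solution, and every such solution satisfies
\begin{equation}\label{eq:dirac}
y_\alpha=(x^*)^\alpha\qquad\text{for all }|\alpha|\le2t.
\end{equation}
In particular, $M_t(y)$ has rank one, $y$ has a flat truncation, and $(y_\alpha)_{|\alpha|=1}$ is efficient.
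If \eqref{Pz} has only one optimal solution, the same holds for every optimal solution to \eqref{Qk}.
\end{theorem}
\begin{proof}
Let $S$ be the optimal set of \eqref{Pz}, and put $q:=\varphi-\bar f_z$.
By Theorem~\ref{thm:rep}, $q\in\cQ(-c)+\cJ(\cQ(-c))$.
Every optimal solution to \eqref{Qk} satisfies $L_y(q)\le0$.

Suppose first that $S=\{x^*\}$, and let $Y_k$ be the optimal set of \eqref{Qk}.
The convex inequalities $c_i\le0$, $q\le0$ define $\{x^*\}$.
By Lemma~\ref{lem:null}, the polynomials $\pm(x^\alpha-(x^*)^\alpha)$ belong to $\cJ(\cQ(-c,-q))$.
Lemma~\ref{lem:mom} gives \eqref{eq:dirac}.

In general, let $Y_k$ be the feasible set of \eqref{QR}, and put $\cQ^+:=\cQ(-c,R^2-\|x\|^2,-q)$.
This is the quadratic module of the convex program that minimizes
\[
\psi:=\|x\|^2-\tfrac12\|x-x^*\|^2=\|x^*\|^2+2\langle x^*,x-x^*\rangle+\tfrac12\|x-x^*\|^2
\]
over $S\cap\{\|x\|\le R\}$.
Since $\langle x^*,x-x^*\rangle\ge0$ on $S$, its optimal value is $\|x^*\|^2$.
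Its index is zero by Proposition~\ref{prop:ex}, and $R^2-\psi\in\cQ^+$.
Theorem~\ref{thm:rep} gives $\psi-\|x^*\|^2\in\cQ^++\cJ(\cQ^+)$.
By Lemma~\ref{lem:mom}, eventually
\[
L_y(\|x\|^2)\ge\|x^*\|^2+\tfrac12L_y(\|x-x^*\|^2).
\]
For large $k$ we have $v_{2k}(x^*)\in Y_k$, by Theorem~\ref{thm:Q}.
So this point solves \eqref{QR}, and every optimal $y$ has $L_y((x_i-x_i^*)^2)=0$ for all $i$.
Then $L_y((x_i-x_i^*)b)=0$ whenever $\deg b\le k$, by the Cauchy--Schwarz inequality.
Induction on $|\alpha|$ gives \eqref{eq:dirac} for $k\ge2t$.
\end{proof}

\begin{theorem}\label{thm:extP}
Let Assumption~\ref{as:2} hold, and let $t\ge k_0$.
For all large $k$, every optimal solution to \eqref{Pk} satisfies \eqref{eq:dirac}.
Hence it has a flat truncation, and $(y_\alpha)_{|\alpha|=1}$ is efficient.
\end{theorem}
\begin{proof}
Here $x^*=\bar x$ is the only optimal solution to \eqref{Pz}.
Let $Y_k$ be the optimal set of \eqref{Pk}, and put $u:=\varphi(z)-\varphi$.
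We have $h\in\cQ(u)$ by Theorem~\ref{thm:repP}, and $L_y(h)\le0$ on $Y_k$ by \eqref{eq:chain}.
The convex inequalities $-u\le0$, $h\le0$ define $\{x^*\}$.
Lemmas~\ref{lem:null} and~\ref{lem:mom} give \eqref{eq:dirac}.
\end{proof}

\begin{remark}
These results suggest the following procedure.
Solve \eqref{Qk}, followed by \eqref{QR} if uniqueness is not known, for $k=k_0,k_0+1,\dots$, skipping the orders at which there is no optimal solution.
Stop at the first flat truncation.
The output is efficient by Lemma~\ref{lem:flat}, and the procedure terminates under Assumption~\ref{as:1}.
For $n\le2$ it therefore terminates for all convex data, all $\lambda$ and all $z\in K$ with $\bar f_z>-\infty$.
\end{remark}

\section{Failure of finite convergence at index three}\label{sec:sharp}

We look for a form that is convex in logarithmic coordinates but is not a sum of squares.
Substituting high, pairwise coprime powers for its variables will turn a small perturbation of it into a convex polynomial, without creating new ways to write squares.
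Put
\begin{align*}
\Phi(U):={}&10^4\big(U_1^3U_2U_3^2+U_1^2U_2^3U_3+U_1U_2^2U_3^3\big)\\
&+U_1^4U_3^2+U_1^2U_2^4+U_2^2U_3^4-700\,U_1^2U_2^2U_3^2 .
\end{align*}
The monomials come from the sextic of Choi and Lam \cite{CL} and from its dilation by two.
With $T_1:=U_1/U_2$, $T_2:=U_2/U_3$ and $T_3:=U_3/U_1$, we have $T_1T_2T_3=1$ and
\begin{equation}\label{eq:Phi}
\Phi(U)=(U_1U_2U_3)^2\Big(10^4\sum_iT_i+\sum_iT_i^2-700\Big).
\end{equation}

\begin{lemma}\label{lem:ineq}
Let $T_i>0$ with $T_1T_2T_3=1$, and let $a,b_i\in\R$ with $b_1+b_2+b_3=0$. Then
\[
10^4\sum_iT_i(a+b_i)^2+\sum_iT_i^2(a+2b_i)^2\ \ge\ 700\,a^2 .
\]
\end{lemma}
\begin{proof}
We may assume $a=1$. Put $\pi_i:=1+b_i$ and $\tau:=\sum_iT_i^2$, so that $\sum_i\pi_i=3$.
Two of the numbers $T_i-1$ have a non-negative product, say the first two.
Then
\[
\tau+3-2\sum_i\frac1{T_i}=(T_1-T_2)^2+(T_3-1)^2+2T_3(T_1-1)(T_2-1)\ge0.
\]
By the Cauchy--Schwarz inequality,
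\[
9000\sum_iT_i\pi_i^2\ge\frac{81000}{\sum_i1/T_i}\ge\frac{162000}{\tau+3}.
\]
The same inequality, applied to $1=2\pi_i-(2\pi_i-1)$, gives
\[
1000\,T_i\pi_i^2+T_i^2(2\pi_i-1)^2\ge\Big(\frac4{1000\,T_i}+\frac1{T_i^2}\Big)^{-1}=\frac{T_i^2}{1+T_i/250}.
\]
So the left-hand side in the lemma is at least
\[
\frac{162000}{\tau+3}+\frac{\tau}{1+\sqrt\tau/250}.
\]
The second term increases with $\tau$ and exceeds $800$ at $\tau=900$, which settles the case $\tau\ge900$.
For $\tau\le900$ it is at least $\tau/1.12\ge\frac89\tau$.
The sum is then at least
\[
\frac{162000}{\tau+3}+\frac89(\tau+3)-\frac83\ \ge\ 2\sqrt{144000}-\frac83\ >\ 700.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:notsos}
The form $\Phi(X_1^2,X_2^2,X_3^2)$ is not a sum of squares.
\end{lemma}
\begin{proof}
Suppose that it equals $\sum_lq_l^2$.
By Reznick's theorem \cite[Theorem~1]{Rez}, the exponents of each $q_l$ lie in half its Newton polytope.
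This is the triangle with vertices $(4,0,2)$, $(2,4,0)$, $(0,2,4)$.
Its ten lattice points are $(2,2,2)$ and the cyclic shifts of $(4,0,2)$, $(3,1,2)$ and $(1,3,2)$.
Put $t_1:=X_1/X_2$, $t_2:=X_2/X_3$, $t_3:=X_3/X_1$, so that $T_i=t_i^2$.
Then each $q_l/(X_1X_2X_3)^2$ has the form
\[
q=e_0+\sum_ie_iT_i+\sum_i\big(u_it_i+v_it_i^{-1}\big)
\]
with real coefficients.

Define a linear functional $\mathcal L$ on Laurent polynomials in $X$ by
\[
\mathcal L(1)=1,\qquad\mathcal L(T_i)=\tfrac1{100},\qquad\mathcal L(T_iT_j)=100\quad(1\le i\le j\le3),
\]
and let it vanish on all other monomials.
The ten listed monomials are distinct, and $\mathcal L(T_i^{-1})=100$ because $T_1T_2T_3=1$.
The exponents of $1,t_1,t_2,t_3$ are pairwise different modulo $2$, and $\mathcal L$ vanishes on monomials with an odd exponent.
Hence, with $e:=e_1+e_2+e_3$,
\[
\mathcal L(q^2)=\Big(e_0^2+\frac{e_0e}{50}+100e^2\Big)+\sum_i\Big(\frac{u_i}{10}+10v_i\Big)^2\ge0 .
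\]
But the value of $\mathcal L$ at the bracket in \eqref{eq:Phi} is $300+300-700<0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:theta}
For $N\ge2$ let $(N_1,N_2,N_3):=(N,N+1,N+2)$, and define
\[
\Theta_N(x):=\Phi(U)+\frac{200}N(U_1+U_2+U_3)^6,\qquad U_i:=x_i^{2N_i}.
\]
Then $\Theta_N$ is strictly convex and coercive on $\R^3$, and it vanishes at $0$ together with its gradient and Hessian.
For all large odd $N$, it is not a sum of squares in $\R[[x_1,x_2,x_3]]$.
\end{proposition}
\begin{proof}
The vanishing at $0$ is clear.
Let $x$ have nonzero coordinates, let $0\ne v\in\R^3$, and put $w_i:=2N_iv_i/x_i$.
All Hessians below are taken with respect to $x$. For each $\alpha\in\N^3$,
\begin{equation}\label{eq:hess}
v^T\nabla^2(U^\alpha)v=U^\alpha\Big(\langle\alpha,w\rangle^2-\sum_i\frac{\alpha_iw_i^2}{2N_i}\Big).
\end{equation}
Multiply by the coefficients of $\Phi$ and add.
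The terms $U^\alpha\langle\alpha,w\rangle^2$ have a non-negative sum, by \eqref{eq:Phi} and Lemma~\ref{lem:ineq} with
\[
a=2(w_1+w_2+w_3),\qquad b=(w_1-w_2,\,w_2-w_3,\,w_3-w_1).
\]
Let $S:=U_1+U_2+U_3$.
The polynomial $200S^6-\Phi$ has non-negative coefficients, as $200\cdot60\ge10^4$.
So $\partial\Phi/\partial U_i\le1200S^5$, and
\[
v^T\nabla^2\big(\Phi(U)\big)v\ \ge\ -\sum_i\frac{U_iw_i^2}{2N_i}\,\frac{\partial\Phi}{\partial U_i}\ \ge\ -1200S^5\sum_i\frac{U_iw_i^2}{2N_i}.
\]
On the other hand, $\nabla^2(S^6)\succeq6S^5\nabla^2S$, so \eqref{eq:hess} gives
\[
v^T\nabla^2(S^6)v\ \ge\ 6S^5\sum_i(2N_i-1)\frac{U_iw_i^2}{2N_i}.
\]
Since $2N_i-1>N$, we obtain $v^T\nabla^2\Theta_N(x)v>0$.
By continuity $\Theta_N$ is convex, and Lemma~\ref{lem:cvx}(iii) shows that it is strictly convex and coercive.

The sums of squares form a closed cone in the space of ternary forms of degree $12$.
By Lemma~\ref{lem:notsos}, the form
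\[
F_N(X):=\Phi(X_1^2,X_2^2,X_3^2)+\frac{200}N\|X\|^{12}
\]
is therefore not a sum of squares for large $N$.
Fix such an odd $N$. Then $N_1,N_2,N_3$ are pairwise coprime.
Give $x_i$ the weight $1/N_i$, so that $\Theta_N=F_N(x_1^{N_1},x_2^{N_2},x_3^{N_3})$ is weighted homogeneous of weight $12$.

Suppose that $\Theta_N$ is a sum of squares of power series.
The squares of their parts of lowest weight cannot cancel.
Hence $\Theta_N=\sum_lq_l^2$ with polynomials $q_l$ that are weighted homogeneous of weight $6$.
If $\beta\in\N^3$ and $\sum_i\beta_i/N_i=6$, then coprimality forces $N_i$ to divide $\beta_i$ for each $i$.
So each $q_l$ is a polynomial in $x_1^{N_1},x_2^{N_2},x_3^{N_3}$, and $F_N$ is a sum of squares. This is a contradiction.
\end{proof}

Fix a large odd $N$ and write $\Theta:=\Theta_N$.
That a local obstruction rules out global certificates is a well-known principle of Scheiderer \cite{Sch00}.
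Here it takes the following form.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$ and $p\ge1$, and write $x=(x',x'')\in\R^3\times\R^{n-3}$.
Choose $b_1,\dots,b_p\in\R^{n-3}$ and put
\[
f_j(x):=\Theta(x')+\|x''-b_j\|^2,\qquad E:=\{0\}\times\operatorname{conv}\{b_1,\dots,b_p\}.
\]
Let $g_1,\dots,g_m$ be any convex polynomials that are negative on $E$.
Then $E$ is the efficient set of \eqref{MP}, and for every $\lambda\in\operatorname{int}\R^p_+$ and every $z\in K\setminus E$:
\begin{enumerate}
\item[(i)] $\lambda^Tf$ is strictly convex and coercive, \eqref{Pz} satisfies the Slater condition, and $\delta(z)=3$;
\item[(ii)] $f_z^k\le\rho_z^k<\bar f_z$ for every $k\ge k_0$;
\item[(iii)] no optimal solution to \eqref{Qk} or \eqref{Pk} has a flat truncation.
\end{enumerate}
\end{theorem}
\begin{proof}
If $x\notin E$, then the orthogonal projection of $x$ onto $E$ is strictly better than $x$ in every objective, and it satisfies the constraints $g_i\le0$ strictly.
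Conversely, each point of $E$ is the only minimizer of a convex combination of the $f_j$.
So $E$ is the efficient set, the projection of $z$ is a Slater point, and the optimal solution to \eqref{Pz} has the form $\bar x=(0,\bar x'')\in E$.

In every relative saddle point we have $A=\R^n$, and the multipliers of the $g_i$ are zero.
Hence $D=\R^3\times\{0\}$ and $V=\{0\}$, which proves (i).

Suppose that $\rho_z^k=\bar f_z$.
The moments of the uniform probability measure on a small ball around a Slater point are strictly feasible for \eqref{Qk}.
By SDP duality, there are sums of squares $\sigma_i$ and $\bar\sigma_j$ with
\[
\lambda^Tf-\bar f_z=\sigma_0-\sum_{i=1}^m\sigma_ig_i+\sum_{j=1}^p\bar\sigma_j\big(f_j(z)-f_j\big).
\]
Substitute $x''=\bar x''$ and put $\gamma_j:=f_j(z)-f_j(\bar x)\ge0$. We obtain, in $\R[x']$,
\[
\Big(\sum_j\lambda_j+\sum_j\bar\sigma_j\Big)\Theta=\sigma_0+\sum_i\sigma_i(-g_i)+\sum_j\gamma_j\bar\sigma_j .
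\]
The bracket on the left and the $-g_i$ are positive at $x'=0$, so they are squares of units in $\R[[x']]$.
Thus $\Theta$ is a sum of squares in $\R[[x']]$, contrary to Proposition~\ref{prop:theta}.
With \eqref{eq:chain} this proves (ii), and (iii) follows from Lemma~\ref{lem:flat}.
\end{proof}

In these problems $\nabla^2h(\bar x)$ has rank $n-3$, and $\Theta$ depends on three variables.
So the number two cannot be raised in Assumption~\ref{as:1}(a), in Assumption~\ref{as:1}(b) or in Assumption~\ref{as:2}.
Our last example shows that the rank condition in Assumption~\ref{as:2} cannot be replaced by $\delta(z)\le2$.

\begin{example}
Let $n=3$, $p=1$, $\lambda=1$, $f_1=\Theta+x_1$ and $g_1=-x_1$, and take any $z$ with $z_1>0$.
Then $\bar x=0$ and $\nabla f_1(0)\ne0$.
By Remark~\ref{rem:index}, $\delta(z)\le2$, so the first hierarchy converges finitely although $\nabla^2h(0)=0$.
If \eqref{Pk} were exact, strict feasibility would give an identity
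\[
f_1=\sigma_0+(\sigma+\mu_2)\big(f_1(z)-f_1\big)+\mu_1x_1
\]
with $\sigma_0,\sigma\in\Sigma[x]$ and $\mu_1,\mu_2\ge0$.
Comparing values and gradients at $0$ gives $\mu_2=0$ and $\mu_1=1$.
Then $\Theta=\sigma_0+\sigma(f_1(z)-f_1)$ would be a sum of squares in $\R[[x]]$, which is false.
So the second hierarchy is not exact at any order.
\end{example}

\section{Conclusions and further remarks}\label{sec:con}

For convex polynomial data, the Lasserre-type hierarchy of the hybrid method converges finitely, and an efficient solution can be extracted from it, as long as there are at most two degenerate directions.
No constraint qualification is needed.
With three degenerate directions it can fail for every weight and every non-efficient reference point, already in $\R^3$.

Our proofs give no bound on the order at which exactness occurs.
Moreover, the polynomial $\Theta$ has a large degree and is only weighted homogeneous.
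It would be interesting to determine the threshold for data of a fixed small degree, where the results of \cite{ElK,MW} suggest that it is larger than two.

\begin{thebibliography}{99}

\bibitem{BM} L.~Baldi and B.~Mourrain. Exact moment representation in polynomial optimization. arXiv:2012.14652.

\bibitem{BK} E.~G. Belousov and D.~Klatte. A Frank--Wolfe type theorem for convex polynomial programs. \emph{Comput. Optim. Appl.}, 22:37--48, 2002.

\bibitem{Ble} G.~Blekherman. Convex forms that are not sums of squares. arXiv:0910.0656, 2009.

\bibitem{BR} J.~Bochnak and J.-J. Risler. Le th\'eor\`eme des z\'eros pour les vari\'et\'es analytiques r\'eelles de dimension 2. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 8:353--363, 1975.

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{CL} M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. \emph{Math. Ann.}, 231:1--18, 1977.

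\bibitem{CF} R.~E. Curto and L.~A. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.}, 119(568), 1996.

\bibitem{dKL} E.~de Klerk and M.~Laurent. On the Lasserre hierarchy of semidefinite programming relaxations of convex polynomial optimization problems. \emph{SIAM J. Optim.}, 21:824--832, 2011.

\bibitem{DL} S.~Durasinovic and J.~B. Lasserre. Finite convergence of the Moment-SOS hierarchy under hidden convexity. arXiv:2603.00284, 2026.

\bibitem{Ehrgott} M.~Ehrgott. \emph{Multicriteria Optimization}, 2nd ed. Springer, Berlin, 2005.

\bibitem{ElK} B.~El Khadir. On sum of squares representation of convex forms and generalized Cauchy--Schwarz inequalities. arXiv:1909.07546, 2019.

\bibitem{HN} J.~W. Helton and J.~Nie. Semidefinite representation of convex sets. \emph{Math. Program.}, 122:21--64, 2010.

\bibitem{HNY} L.~Huang, J.~Nie, and Y.-X. Yuan. Finite convergence of Moment-SOS relaxations with non-real radical ideals. arXiv:2309.15398, 2023.

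\bibitem{JPL} V.~Jeyakumar, T.~S. Ph\d{a}m, and G.~Li. Convergence of the Lasserre hierarchy of SDP relaxations for convex polynomial programs without compactness. \emph{Oper. Res. Lett.}, 42:34--40, 2014.

\bibitem{JLZ} L.~G. Jiao, J.~H. Lee, and Y.~Y. Zhou. A hybrid approach for finding efficient solutions in vector optimization with SOS-convex polynomials. \emph{Oper. Res. Lett.}, 48:188--194, 2020.

\bibitem{Las01} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11:796--817, 2001.

\bibitem{Las09} J.~B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. \emph{SIAM J. Optim.}, 19:1995--2014, 2009.

\bibitem{LSJ} J.~H. Lee, N.~Sisarat, and L.~Jiao. Multi-objective convex polynomial optimization and semidefinite programming relaxations. arXiv:1903.10137.

\bibitem{MW} Y.~Mao and J.~Wang. Every convex ternary sextic is a sum of squares. arXiv:2612.18636, 2026.

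\bibitem{Nie13a} J.~Nie. Certifying convergence of Lasserre's hierarchy via flat truncation. \emph{Math. Program.}, 142:485--510, 2013.

\bibitem{Nie13b} J.~Nie. Polynomial optimization with real varieties. \emph{SIAM J. Optim.}, 23:1634--1646, 2013.

\bibitem{Nie14} J.~Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Math. Program.}, 146:97--121, 2014.

\bibitem{NY} J.~Nie and Z.~Yang. The multi-objective polynomial optimization. arXiv:2108.04336.

\bibitem{Rez} B.~Reznick. Extremal PSD forms with few terms. \emph{Duke Math. J.}, 45:363--374, 1978.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Sau} J.~Saunderson. A convex form that is not a sum of squares. \emph{Math. Oper. Res.}, 48:569--582, 2023.

\bibitem{Sch00} C.~Scheiderer. Sums of squares of regular functions on real algebraic varieties. \emph{Trans. Amer. Math. Soc.}, 352:1039--1069, 2000.

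\bibitem{Sch03} C.~Scheiderer. Sums of squares on real algebraic curves. \emph{Math. Z.}, 245:725--760, 2003.

\bibitem{Schm} K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. \emph{Math. Ann.}, 289:203--206, 1991.

\bibitem{Ste} G.~Stengle. A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. \emph{Math. Ann.}, 207:87--97, 1974.

\end{thebibliography}
\end{document}
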